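# Interval-valued estimation with linear memory: a superpolynomial lower bound on the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely the tightest interval-valued estimator of a stable discrete-time linear system can be approached by estimators whose state is updated linearly from the disturbance bounds. Time-varying coefficients and arbitrary output maps are allowed. The results concern one state component of explicit, lightly damped, single-input systems of large order $n$. We show that (i) for each fixed $a$ there are systems on which every such estimator of order at most $n^a$ returns, at most times, nearly the a priori worst-case radius, even when the disturbance bounds, and hence the tightest radius, are smaller by a power of $n$; (ii) staying within a constant factor of the tightest radius can require order $n^{\Omega(\log\log n)}$; (iii) an error of $2/n$ times the worst-case radius can require order $2^{\Omega(n)}$.

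## 1 Introduction

An interval estimator receives bounds on the disturbances acting on a system and returns bounds on its state [9]. For linear systems there are now many designs, based on time-varying coordinates [12], Sylvester equations [8], gain optimization [5] or lifting to a larger state space [15]. In all of them the disturbance bounds drive a linear dynamical system.

Bako and Andrieu [1, 2] identified the tightest estimator in open loop. Its radius is the convolution of the disturbance radius with the absolute value of the impulse response. Since this convolution is costly, [1] offers three implementations: an exact linear realization when a Hankel rank is finite, a truncation over a window of length $q$, and a crude estimator that replaces the disturbance radius by an a priori upper bound. One would like to improve on them with a design that is nearly tight for every stable system and has order polynomial in the order $n$ of that system.

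We prove that there is no such design among estimators with a linearly updated state. On the systems constructed below, any such estimator of order $n^a$ is asymptotically no better than the crude estimator of [1]. This holds at most times, for *every* sequence of disturbance radii that stays above a polynomially small threshold (Theorem 1). The failure persists up to order $n^{c\log\log n}$. Yet the same systems admit an exact linear realization of larger order, and a nonlinear estimator reaches any fixed accuracy on them with $n^{2+o(1)}$ stored numbers.

The obstructions previously known for interval observers concern particular structures, such as time-invariant observers for planar systems with complex poles [11], or exact realizability [1]. We know of no earlier superpolynomial lower bound in $n$ for approximate tightness. Outside control, the closest problem is that of sketching the $\ell_1$ norm on a subspace, where the lower bounds for general data structures are polynomial [10].

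Our proof uses a bounded function that is orthogonal to low-degree polynomials and turns it into a matrix of small spectral norm, as in Sherstov's pattern matrix method [14]. Functions of this kind that correlate with $\max(y,0)$, or equivalently with $|y|$, were used in Gaussian space by Diakonikolas, Kane, Pittas and Zarifis [7]. Theorem 2 is a counterpart of their bound for estimators. At any fixed accuracy, that argument gives only a polynomial lower bound. The main new step, Lemma 6, shows that for a product of independent factors the obstructions at different scales add up. In a related direction, product polynomials are used in [6] to disprove a conjectured Bernstein–Markov inequality in $L^1$.

**Outline.** Section 2 defines the estimators and the systems. Section 3 reduces lower bounds to the existence of certain functions on a torus, which Section 4 constructs. Section 5 gives the main theorems and two complementary upper bounds, and Section 6 concludes.

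**Notations.** We write $e_1$ for the first canonical vector, $\mathrm i$ for the imaginary unit and $\mathbb T=\mathbb R/2\pi\mathbb Z$. On a power of $\mathbb T$, $\mathbb E$ is the uniform mean, $\|P\|_1=\mathbb E|P|$, and $\widehat W(\kappa)$ is a Fourier coefficient. The relation $u\perp\mathcal P$ means that $\mathbb E[Pu]=0$ for all $P\in\mathcal P$. Sequences of period $M$ are identified with vectors of $\mathbb R^M$. The upper density of $E\subset\mathbb Z_+$ is $\limsup_T|E\cap[0,T)|/T$. Logarithms are natural.

## 2 Preliminaries

### 2.1 Problem settings

Consider the system
$$x(t+1)=Ax(t)+Bw(t),\qquad x(t)\in\mathbb R^n,\quad w(t)\in\mathbb R, \tag{1}$$
with $A$ Schur stable.

**Assumption 1.** The state $x(0)$ lies in a known interval of radius $p_x(0)$, and $|w(t)-c_w(t)|\le p_w(t)$, where $0\le p_w(t)\le1$. The radius $p_w(t)$ is revealed at time $t$. The centers $c_w$ are fixed and known.

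Let $h(t)=e_1^\top A^tB$ and $\gamma=\sum_{t\ge0}|h(t)|$. By [1, Theorem 1], the smallest interval containing all possible values of $x_1(t)$ has radius
$$p^\star(t)=e_1^\top|A^t|p_x(0)+\sum_{s=0}^{t-1}|h(t-1-s)|\,p_w(s). \tag{2}$$
Any enclosure of $x_1(t)$, whatever its center, has radius at least $p^\star(t)$.

**Definition 1 (Linear memory).** A *linear-memory estimator of order $d$* computes a radius for $x_1$ by
$$\xi(t+1)=\mathcal A_t\xi(t)+\mathcal B_tp_w(t)+\mathcal D_t,\qquad \hat p(t)=\Gamma_t\big(\xi(t),p_w(t)\big),\qquad \xi(t)\in\mathbb R^d, \tag{3}$$
and satisfies $\hat p(t)\ge p^\star(t)$ for all $t$ and all sequences $p_w$ with values in $[0,1]$. The vector $\xi(0)$, the coefficients and the functions $\Gamma_t$ may depend on everything except $p_w$.

We require no positivity or stability of the coefficients, and no continuity of $\Gamma_t$.

**Remark 1.** The exact realizations of [1] have this form. So does its truncated estimator, with $d\le(n+1)q$. Intersections of finitely many linear observers are covered by adding their orders. Replacing $p_w$ by $1$ in (2) gives the crude estimator, which retains nothing about $p_w$ and whose radius tends to $\gamma$.

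### 2.2 A family of oscillator systems

Let $m\ge16$ and $r\ge1$. For $z=(z_1,\dots,z_r)\in(\mathbb T^m)^r$, put
$$X(z_j)=\sum_{i=1}^m\cos z_{ij},\qquad F(z)=\prod_{j=1}^rX(z_j).$$
Since $\mathbb EX^2=m/2$ and $\mathbb EX^4\le3m^2/4$, Hölder's inequality gives
$$\sqrt m/3\le\mathbb E|X|\le\sqrt m. \tag{4}$$

Suppose that $n\ge(2m)^r$. Let $N_{ij}$ be the first $mr$ primes larger than $4n^2$, and set
$$\vartheta_{ij}=2\pi/N_{ij},\qquad M=\prod_{i,j}N_{ij},\qquad \rho=(1-1/n)^{1/M}.$$
Let $R=\bigotimes_j\bigoplus_iR_{ij}$, where $R_{ij}$ is the plane rotation of angle $\vartheta_{ij}$. The unit vector $\mathbf e=m^{-r/2}(1,0,\dots,1,0)^{\otimes r}$ satisfies $\mathbf e^\top R^t\mathbf e=m^{-r}F(t\vartheta)$. Pad $R$ with an identity block and $\mathbf e$ with zeros to reach size $n$. Then change orthonormal coordinates so that $\mathbf e$ becomes $e_1$, and call the resulting orthogonal matrix $U$.

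The system $\Sigma(n,m,r)$ is (1) with $A=\rho U$ and $B=e_1$. Its impulse response is
$$h(t)=\rho^tm^{-r}F(t\vartheta).$$
Since $A^M=\rho^MI$, the Hankel rank condition of [1, Theorem 2] holds for this system.

### 2.3 Technical material on the torus

Define $\mathbb E_\star[g]=\mathbb E[|F|g]/\mathbb E|F|$. Under this probability the blocks $z_1,\dots,z_r$ are independent and identically distributed. We use the same symbol for a single block.

**Definition 2 (Witness).** Let $\beta,\mu\in[0,1]$. A *$(\beta,\lambda,\mu)$-witness* is a measurable function $W:(\mathbb T^m)^r\to[-\beta,1]$ such that
$$\sup_\kappa|\widehat W(\kappa)|\le\lambda\qquad\text{and}\qquad\mathbb E_\star W\ge\mu.$$

For $\kappa=(\kappa_1,\dots,\kappa_r)\in(\mathbb Z^m)^r$, let $k_j$ be the number of nonzero entries of $\kappa_j$, and put $|\kappa|_\ell=\sum_j\min(k_j,\ell)$. Let $\mathcal P_{\ell,k}$ be the space of real trigonometric polynomials whose frequencies satisfy $|\kappa|_\ell<k$. When $r=1$, the space $\mathcal P_{\ell,\ell}$ consists of those whose monomials each involve fewer than $\ell$ variables.

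**Lemma 1.** Let $v$ be real and bounded, with $|\mathbb E[Pv]|\le\delta\|P\|_1$ for all $P\in\mathcal P_{\ell,k}$. Then there is $u\perp\mathcal P_{\ell,k}$ with $|u-v|\le\delta$ everywhere.

*Proof.* By the Hahn–Banach theorem, $P\mapsto\mathbb E[Pv]$ extends to $L^1$ with norm at most $\delta$. The extension is represented by a function $v'$ with $|v'|\le\delta$. Take $u=v-v'$. ∎

**Lemma 2.** Let $1\le\ell\le m$ and $\beta,\mu\in[0,1]$. Suppose that $W_0\perp\mathcal P_{\ell,k}$ takes values in $[-\beta,1]$ and that $\mathbb E_\star W_0\ge\mu$. Then there is a $(\beta,(\ell/m)^{k/2},\mu)$-witness.

*Proof.* Let $W$ be the average of $W_0$ over the group generated by permutations within blocks and by the sign changes $z_{ij}\mapsto-z_{ij}$. This group preserves $F$ and $\mathcal P_{\ell,k}$, so $W$ satisfies the same hypotheses. In particular, $\widehat W(\kappa)=0$ when $|\kappa|_\ell<k$.

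The orbit of $\kappa$ has at least $\prod_j2^{k_j}\binom m{k_j}$ elements. For $1\le i\le m$,
$$2^i\binom mi\ge(2m/i)^i\ge(m/\ell)^{\min(i,\ell)}.$$
The last inequality is clear for $i\le\ell$. For $\ell\le i\le m$ it follows from the concavity of $i\log(2m/i)$ and from $2^m\ge(m/\ell)^\ell$. Hence the orbit has at least $(m/\ell)^k$ elements when $|\kappa|_\ell\ge k$. Since $\widehat W$ is constant on orbits and $\mathbb EW^2\le1$, Parseval's identity gives the result. ∎

## 3 From a witness to a bound on the estimator

Throughout this section, the system is $\Sigma(n,m,r)$ and $W$ is a $(\beta,\lambda,\mu)$-witness. Define the $M$-periodic weights
$$\nu(\tau)=|F(\tau\vartheta)|\Big/\sum_{s=0}^{M-1}|F(s\vartheta)|.$$

### 3.1 Sampling the witness

**Lemma 3.** There is an $M$-periodic sequence $V$ with values in $[-\beta,1]$ such that $\sum_{\tau=0}^{M-1}\nu(\tau)V(\tau)\ge\mu-2/n$ and the $M\times M$ matrix $[V(t-s)]$ has spectral norm at most $\lambda M$.

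*Proof.* By the Chinese remainder theorem, the cells $\mathcal C_\tau=\tau\vartheta+\prod_{i,j}[0,\vartheta_{ij})$, $0\le\tau<M$, partition the torus. Let $V(\tau)$ be the mean of $W(\tau\vartheta+z-z')$, with $z,z'$ independent and uniform in $\mathcal C_0$.

The functions $\psi_s=\sqrt M\,\mathbf 1_{\mathcal C_s}$ are orthonormal, and $V(t-s)/M=\langle W*\psi_s,\psi_t\rangle$. Convolution by $W$ has norm at most $\lambda$ on $L^2$, which proves the spectral bound.

Now let $\tau$ be uniform too. Then $\tilde z=\tau\vartheta+z-z'$ is uniform on the torus. Since $rm^r\le n/2$,
$$|F(\tilde z)-F(\tau\vartheta)|\le rm^r\,\frac{2\pi}{4n^2}\le\frac1n.$$
The mean $\bar F$ of $|F(\tau\vartheta)|$ is therefore within $1/n$ of $\mathbb E|F|$, and $\bar F\ge1$ by (4). The mean of $|F(\tau\vartheta)|V(\tau)$ is at least $\mu\,\mathbb E|F|-1/n\ge\mu\bar F-2/n$. Dividing by $\bar F$ finishes the proof. ∎

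### 3.2 Radii that the estimator cannot distinguish

Most shifts of $V$ can be moved into the kernel of a given matrix with few rows, at little cost in correlation.

**Lemma 4.** Let $1/n\le\delta\le1$, $d\ge1$ and $d^{3/2}\lambda\le\delta^3$. Let $K\in\mathbb R^{d\times M}$. For all but at most $2\delta M$ residues $t$ modulo $M$, there is $\Delta\in\mathbb R^M$ such that
$$K\Delta=0,\qquad-\beta-\delta\le\Delta\le1,\qquad\sum_{s=0}^{M-1}\nu(t-s)\Delta(s)\ge\mu-5\delta.$$

*Proof.* Give the row space of $K$ the $\ell_1$ norm. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis $(y_i)$ with $\sum_s|y_i(s)|=1$, and there are vectors $y_i^*\in[-1,1]^M$ biorthogonal to this basis. Let
$$J=\{s:\ |y_i(s)|\le d/(\delta^2M)\text{ for all }i\}.$$
At most $\delta^2M$ residues lie outside $J$. Put $V_t(s)=V(t-s)\mathbf 1_J(s)$ and $c_i(t)=y_i^\top V_t$. By Lemma 3,
$$\frac1M\sum_tc_i(t)^2\le\lambda^2M\sum_{s\in J}y_i(s)^2\le\frac{\lambda^2d}{\delta^2}.$$
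The mean over $t$ of $\sum_i|c_i(t)|$ is thus at most $d^{3/2}\lambda/\delta\le\delta^2$. The mean of $\sum_{s\notin J}\nu(t-s)$ is also at most $\delta^2$. By Markov's inequality, both quantities are at most $\delta$ for all but $2\delta M$ residues $t$.

For such a residue, let $\tilde\Delta=V_t-\sum_ic_i(t)y_i^*$. This vector is orthogonal to every $y_i$, and its entries lie in $[-\beta-\delta,1+\delta]$. Moreover,
$$\sum_s\nu(t-s)\tilde\Delta(s)\ge\mu-2/n-2\delta\ge\mu-4\delta.$$
Take $\Delta=\tilde\Delta/(1+\delta)$, which changes each entry by at most $\delta$. ∎

**Proposition 1.** Let $\delta\ge1/n$, $\beta+\delta\le\eta\le1$ and $d^{3/2}\lambda\le\delta^3$. For every linear-memory estimator of order $d\ge1$ and every sequence $p_w$ with values in $[\eta,1]$,
$$\hat p(t)\ge\big(\eta+(1-\eta)\mu-8\delta\big)\gamma$$
for all $t$ outside a set of upper density at most $2\delta$.

*Proof.* Let $T$ be a multiple of $M$, large enough that $\sum_{\tau\ge T}|h(\tau)|\le\gamma/n$. For an $M$-periodic sequence $\Delta$, define
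$$p_w'(s)=\begin{cases}p_w(s)+(1-p_w(s))\Delta(s),&s<T,\\ p_w(s),&s\ge T.\end{cases}$$
By (3), the states produced by $p_w'$ and $p_w$ at time $T$ differ by $K\Delta$ for some $K\in\mathbb R^{d\times M}$.

For all but $2\delta M$ of the times $t\in(T,T+M]$, Lemma 4 provides a vector $\Delta$ for the residue $t-1$. Fix such a time and put $D=\eta+(1-\eta)\Delta$. Then $0\le D\le1$, and $D(s)\le p_w'(s)\le1$ for $s<T$. Hence $p'_w$ is admissible. Since $K\Delta=0$, the estimator returns the same value at time $t$ for both sequences. That value must bound the tightest radius for $p_w'$, so
$$\hat p(t)\ge\sum_{s=0}^{T-1}|h(t-1-s)|D(s)\ge\sum_{\tau\ge0}|h(\tau)|D(t-1-\tau)-\frac{2\gamma}n.$$
In the last step, the added lags satisfy either $\tau<M$ or $\tau\ge T$, and $\sum_{\tau<M}|h(\tau)|=(1-\rho^M)\gamma=\gamma/n$.

For $0\le\tau<M$, the total weight of the residue class of $\tau$ under $|h|/\gamma$ is
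$$\frac{\rho^\tau\nu(\tau)}{\sum_{s=0}^{M-1}\rho^s\nu(s)}\ge(1-1/n)\,\nu(\tau).$$
Consequently,
$$\frac{\hat p(t)}\gamma\ge\sum_{s=0}^{M-1}\nu(t-1-s)D(s)-\frac3n\ge\eta+(1-\eta)\mu-8\delta.$$
This applies to every sufficiently large multiple $T$ of $M$, which gives the density bound. ∎

## 4 Construction of the witnesses

In view of Proposition 1, we want $\mu$ close to $1$, $\beta$ close to $0$, and $\lambda$ below any prescribed negative power of $n$.

### 4.1 A single bank of oscillators

Take $r=1$ and write $\ell_s=4^s$. The corner of $|X|$ at zero produces a correlation of order $1/\ell_s$ with a function orthogonal to $\mathcal P_{\ell_s,\ell_s}$. We need such functions at many scales, with a common bound on their sum.

**Lemma 5.** There are absolute constants $s_0\in\mathbb N$ and $0<c_1\le C_1$ with the following property. For every $m$, there are real functions $u_s$ on $\mathbb T^m$, indexed by the integers $s\ge s_0$ with $4^{s+s_0}\le m$, such that

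- (a) $u_s\perp\mathcal P_{\ell_s,\ell_s}$;
- (b) $\sum_s|u_s|\le1$;
- (c) $\mathbb E_\star u_s\ge c_1/\ell_s$ and $\mathbb E_\star|u_s|\le C_1/\ell_s$.

*Proof.* We first show that, for $P\in\mathcal P_{\ell,\ell}$ and $0\le\tau\le1$,
$$|\mathbb E[Pe^{\mathrm i\tau X}]|\le6^\ell e^{-m\tau^2/10}\|P\|_1. \tag{5}$$
The number $\bar c=\mathbb Ee^{\mathrm i\tau\cos z_i}$ is real and lies in $[0,1-\tau^2/5]$. Consider
$$Q(y)=\mathbb E\Big[P\prod_{i=1}^m\big(\bar c+y(e^{\mathrm i\tau\cos z_i}-\bar c)\big)\Big].$$
A variable absent from a monomial of $P$ contributes the constant $\bar c$, so $Q$ is a polynomial of degree less than $\ell$. For $0\le y\le1/2$, each factor has modulus at most $1-\tau^2/10$. The extremal property of the Chebyshev polynomial $T_\ell$ gives $|Q(1)|\le T_\ell(3)\max_{[0,1/2]}|Q|$. Since $T_\ell(3)\le6^\ell$, this proves (5).

Fix a smooth real function $\chi$ supported in $[5,10]$, with $\int\chi=0$ and $\int\chi(\theta)\theta^{-2}d\theta<0$. Put
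$$\omega(y)=\int\chi(\theta)\cos(\theta y)\,d\theta,\qquad g(y)=|y|\,\omega(y).$$
Then $\omega$ is a Schwartz function with $\omega(0)=0$, so $|\omega(y)|=O(\min(|y|,1/|y|))$. After multiplying $\chi$ by a positive constant, we may assume that $\int|\chi|\le1$ and that $\sum_{s\in\mathbb Z}|\omega(2^sy)|\le1/2$ for all $y$. Also,
$$\int g=\lim_{\epsilon\downarrow0}\int g(y)e^{-\epsilon|y|}dy=\lim_{\epsilon\downarrow0}\int\chi(\theta)\,2\operatorname{Re}(\epsilon-\mathrm i\theta)^{-2}d\theta=-2\int\frac{\chi(\theta)}{\theta^2}d\theta>0.$$

Let $Y=X/\sqrt m$ and $v_s=\omega(2^sY)$, and take $s_0\ge4$. For $\theta\in[5,10]$, the number $\tau=2^s\theta/\sqrt m$ satisfies $\tau\le1$ and $m\tau^2\ge25\ell_s$. As $6e^{-5/2}<1/2$, inequality (5) yields $|\mathbb E[Pv_s]|\le2^{-\ell_s}\|P\|_1$ on $\mathcal P_{\ell_s,\ell_s}$. Lemma 1 gives functions $u_s$ that satisfy (a) and $|u_s-v_s|\le2^{-\ell_s}$. Property (b) follows.

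For (c), note that $g$ has finite total variation. The Berry–Esseen theorem and integration by parts give
$$\ell_s\,\mathbb E[|Y|v_s]=2^s\,\mathbb E\,g(2^sY)=\frac1{\sqrt\pi}\int g(y)e^{-y^2/\ell_s}dy+O(2^s/\sqrt m).$$
The error is $O(2^{-s_0})$. The same formula holds with $|v_s|$ and $|g|$ in place of $v_s$ and $g$. Replacing $v_s$ by $u_s$ changes either left-hand side by at most $\ell_s2^{-\ell_s}$. Thus, as $s_0\to\infty$,
$$\ell_s\mathbb E[|Y|u_s]\to\pi^{-1/2}\!\int g,\qquad \ell_s\mathbb E|Yu_s|\to\pi^{-1/2}\!\int|g|,$$
uniformly over the allowed $s$ and $m$. Fixing $s_0$ large and using (4) proves (c). ∎

### 4.2 Products of banks

Informally, in a product of $r$ banks the scale $s$ affects about $r/\ell_s$ factors and requires $\ell_s$ variables in each. Every scale should then require about $r$ variables in total. We now prove that these requirements add up.

Let $S\ge s_0$, $\ell=4^S$, $m=\ell^2$ and $\alpha=c_1/(2C_1)\le1/2$. Define
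$$\phi=\frac{2\alpha}{1-\alpha^2}\sum_{s=s_0}^S\ell_s\,(u_s-\alpha|u_s|),\qquad\Phi(z)=\sum_{j=1}^r\phi(z_j).$$
By Lemma 5,
$$|\phi|\le2\ell,\qquad\mathbb E_\star\phi\ge\alpha c_1(S-s_0+1). \tag{6}$$

**Lemma 6.** For all integers $k\ge1$, all $P\in\mathcal P_{\ell,k}$ and all $\zeta_0\in\mathbb C$ with $0\le\operatorname{Re}\zeta_0\le1/\ell$,
$$|\mathbb E[Pe^{\zeta_0\Phi}]|\le\|P\|_1\exp\big(k\operatorname{Re}\zeta_0+20rm|\zeta_0|^2\big).$$

*Proof.* Put $\alpha_s=\alpha\operatorname{sgn}u_s$. For $\operatorname{Re}\zeta\ge0$, define the following functions on $\mathbb T^m$:
$$G_s(\zeta)=\frac{1+\alpha_se^{\ell_s\zeta}}{1+\alpha_se^{-\ell_s\zeta}},\qquad f_\zeta=1+\sum_{s=s_0}^S|u_s|\,\big(G_s(\zeta)-1\big).$$
When $\zeta$ is imaginary, $|G_s(\zeta)|=1$. By Lemma 5(b), $f_\zeta$ is then a convex combination of numbers of modulus one, so $|f_\zeta|\le1$. We also have the expansion
$$G_s(\zeta)=\alpha_se^{\ell_s\zeta}+(1-\alpha_s^2)\sum_{i\ge0}(-\alpha_s)^ie^{-i\ell_s\zeta}. \tag{7}$$

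Since $G_s(0)=1$ and $G_s'(0)=2\ell_s\alpha_s/(1+\alpha_s)$, the functions $f_\zeta$ and $e^{\zeta\phi}$ have the same value and first derivative at $\zeta=0$. On the strip $0\le\operatorname{Re}\zeta\le1/\ell$, formulas (7) and (6) give
$$|\partial_\zeta^2f_\zeta|\le\ell^2\Big(\frac e2+\sum_{i\ge1}i^22^{-i}\Big)\le8m,\qquad|\partial_\zeta^2e^{\zeta\phi}|\le4e^2\ell^2\le30m.$$
By Taylor's formula, the function $E=e^{\zeta_0\phi}-f_{\zeta_0}$ satisfies $|E|\le20m|\zeta_0|^2$.

Keep $\zeta_0$, and hence $E$, fixed. Regard
$$Q(y)=\mathbb E\Big[P(z)\prod_{j=1}^r\big(f_\zeta(z_j)+E(z_j)\big)\Big]$$
as a function of $y=e^{-\zeta}$. It extends holomorphically to $0<|y|<2^{1/\ell}$. By (7), the terms of $f_\zeta$ with negative powers of $y$ are exactly $\alpha\sum_su_sy^{-\ell_s}$.

Consider a monomial of $P$ that involves $k_j$ variables of block $j$. Its contribution to $Q$ factors over the blocks. By Lemma 5(a), the terms with $\ell_s>k_j$ integrate to zero in block $j$. The factor of that block therefore has a pole of order at most $\min(k_j,\ell)$ at $y=0$. It follows that $y^kQ(y)$ is holomorphic on a neighborhood of the closed unit disc.

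On the unit circle, $|Q|\le\|P\|_1(1+20m|\zeta_0|^2)^r$. At $y=e^{-\zeta_0}$ we have $Q=\mathbb E[Pe^{\zeta_0\Phi}]$. The maximum principle applied to $y^kQ(y)$ completes the proof. ∎

**Proposition 2.** There is an absolute constant $C_0$ such that, for every integer $b\ge1$, some integer $m\in[16,e^{C_0b}]$ has the following property. For every $r\ge240m$ there is a
$$\big(\delta,\ m^{-br/4},\ 1-3\delta\big)\text{-witness},\qquad\delta=e^{-r/(240m)},$$
provided that $\delta\le1/3$.

*Proof.* Take $S=s_0+\lceil(b+2)/(\alpha c_1)\rceil$ and $m=16^S$. By (6), $\mathbb E_\star\phi\ge b+2$. Let $\mathcal N$ be the standard normal distribution function, and put
$$v=20rm,\qquad\sigma^2=4v,\qquad\Psi=\mathcal N\Big(\frac{\Phi-(b+1)r}\sigma\Big)\in[0,1].$$

Let $z$ have the law associated with $\mathbb E_\star$, and let $Z$ be an independent standard normal variable. Then $\Phi+\sigma Z$ has mean at least $(b+2)r$. By (6) and Hoeffding's lemma, it is sub-Gaussian with variance parameter $4rm+\sigma^2=84rm$. Hence
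$$1-\mathbb E_\star\Psi=\Pr\big[\Phi+\sigma Z<(b+1)r\big]\le e^{-r/(168m)}\le\delta.$$

Next, for any $\tau>0$, Laplace inversion gives
$$\mathcal N(y/\sigma)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\zeta y+\sigma^2\zeta^2/2}}{\zeta}\,d\theta,\qquad\zeta=\tau+\mathrm i\theta.$$
Choose $\tau=1/(120m)\le1/\ell$. For $P\in\mathcal P_{\ell,br}$, Fubini's theorem and Lemma 6 yield
$$|\mathbb E[P\Psi]|\le\frac{\|P\|_1}{2\pi\tau}\int_{\mathbb R}e^{-r\tau+3v\tau^2-v\theta^2}d\theta=\delta\sqrt{\frac{180m}{\pi r}}\;\|P\|_1\le\delta\|P\|_1.$$

Lemma 1 provides $u\perp\mathcal P_{\ell,br}$ with $|u-\Psi|\le\delta$. The function $W_0=u/(1+\delta)$ takes values in $[-\delta,1]$, and
$$\mathbb E_\star W_0\ge\frac{1-2\delta}{1+\delta}\ge1-3\delta.$$
It remains to apply Lemma 2 with $k=br$ and $\ell/m=m^{-1/2}$. ∎

## 5 Application to the order of interval estimators

### 5.1 Lower bounds

We can now prove the main result.

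**Theorem 1.** There is an absolute constant $C$ with the following property. Let $n,a\ge1$ be integers such that
$$\varepsilon:=11\,n^{-\exp(-Ca)}<1.$$
Then there is a system $\Sigma(n,m,r)$ on which, under Assumption 1, every linear-memory estimator of order at most $n^a$ behaves as follows. For every sequence $p_w$ with values in $[\varepsilon,1]$,
$$\hat p(t)\ge(1-\varepsilon)\gamma$$
for all $t$ outside a set of upper density at most $\varepsilon$.

*Proof.* Let $m$ be given by Proposition 2 for $b=36a$. Since $m\le e^{36C_0a}$, we can choose an absolute constant $C$ such that $480m\log(2m)\le e^{Ca}$. Put $r=\lfloor\log n/\log(2m)\rfloor$ and $\delta=e^{-r/(240m)}$.

The hypothesis $\varepsilon<1$ gives $\log n>e^{Ca}\log11$. Hence $r\ge\log n/(2\log(2m))$, and
$$\frac r{240m}\ge e^{-Ca}\log n>\log 11.$$
Thus $r\ge240m$ and $11\delta\le\varepsilon$, so Proposition 2 applies. We also have $\delta\ge e^{-r}\ge1/n$ and
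$$(2m)^r\le n<(2m)^{r+1}\le m^{2r}.$$
The witness therefore has $\lambda=m^{-9ar}\le n^{-9a/2}$. By adding unused states we may take $d=n^a$, and then $d^{3/2}\lambda\le n^{-3a}\le\delta^3$.

Apply Proposition 1 with $\beta=\delta$, $\eta=2\delta$ and $\mu=1-3\delta$. It gives $\hat p(t)\ge(1-11\delta)\gamma$ outside a set of upper density at most $2\delta$. ∎

For the constant radius $p_w\equiv\varepsilon$, the tightest radius tends to $\varepsilon\gamma$. The estimator nevertheless returns nearly $\gamma$ most of the time, as the crude estimator does.

**Corollary 1.** There is $c>0$ such that, for all large $n$, some system $\Sigma(n,m,r)$ and some constant radius $p_w>0$ satisfy
$$\limsup_{t\to\infty}\frac{\hat p(t)}{p^\star(t)}\ge\frac1{12}\,e^{\sqrt{\log n}}$$
for every linear-memory estimator of order at most $n^{c\log\log n}$.

*Proof.* Take $a=\lfloor(\log\log n)/(2C)\rfloor$ in Theorem 1, so that $\varepsilon\le11e^{-\sqrt{\log n}}$. For $p_w\equiv\varepsilon$, the upper limit is at least $(1-\varepsilon)/\varepsilon$. ∎

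**Remark 2.** Suppose that $p_x(0)=0$ and that $\hat p$ is linear in $p_w$, as it is for the truncated estimator of [1]. By scaling, the peak-to-peak gain from $p_w$ to $\hat p$ is then at least $\gamma(1-\varepsilon)/\varepsilon$ in Theorem 1. The tightest estimator has gain $\gamma$.

When the required accuracy is high, a single bank already forces exponential order.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n\ge32$ and $2/n\le\varepsilon\le c$. Suppose that a linear-memory estimator of order $d$ for $\Sigma(n,\lfloor n/2\rfloor,1)$ satisfies $\hat p(t)\le p^\star(t)+\varepsilon\gamma$ for all large $t$ when $p_w\equiv1/2$. Then
$$d\ge(\varepsilon n)^{c/\varepsilon}.$$
In particular, for large $n$, the accuracy $\varepsilon=2/n$ requires $d\ge2^{cn/2}$.

*Proof.* Let $m=\lfloor n/2\rfloor\ge n/3$ and $c_2=\min(c_1/80,\,4^{-s_0}/3)$. Let $\ell=4^s$ be the largest power of $4$ not exceeding $c_2/\varepsilon$. If $c$ is small enough, then $s\ge s_0$ and $\varepsilon\le1/4$. Moreover $m/\ell\ge4^{s_0}\varepsilon n$, so Lemma 5 provides $u_s$.

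We have $\mathbb E_\star[u_s/4]\ge c_1/(4\ell)\ge20\varepsilon$. Lemma 2, applied to $u_s/4$ with $k=\ell$, gives a $(1/4,\lambda,20\varepsilon)$-witness with $\lambda=(\varepsilon n)^{-\ell/2}$.

Suppose that $d^{3/2}\lambda\le\varepsilon^3$. Proposition 1 with $\eta=1/2$ and $\delta=\varepsilon$ then gives $\hat p(t)\ge(1/2+2\varepsilon)\gamma$ for infinitely many $t$. This contradicts the hypothesis, since $p^\star(t)\to\gamma/2$. Therefore $d>\varepsilon^2(\varepsilon n)^{\ell/3}$.

Finally, $\ell>c_2/(4\varepsilon)$. For small enough $c$ this implies $\varepsilon^2\ge2^{-\ell/6}\ge(\varepsilon n)^{-\ell/6}$. Hence $d\ge(\varepsilon n)^{c_2/(24\varepsilon)}$, and we may take $c\le c_2/24$. ∎

### 5.2 What remains achievable

Two applications of known techniques show the scope of Theorem 1. The first adapts the bound on the peak gain in terms of Hankel singular values [4].

**Proposition 3.** Every stable system (1) has a linear-memory estimator of order at most $n(n+1)$ such that $\limsup_t\hat p(t)\le2n\gamma\sup_tp_w(t)$.

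*Proof.* We may assume $h\ne0$. Let $(\bar A,\bar B,\bar C)$ be a minimal balanced realization of $h$. Its two Gramians are equal, and their eigenvalues are the Hankel singular values, each at most $\gamma$. By the Cauchy–Schwarz inequality,
$$|h(t)|\le g(t):=\tfrac12\Big(\|\bar C\bar A^{\lceil t/2\rceil}\|_2^2+\|\bar A^{\lfloor t/2\rfloor}\bar B\|_2^2\Big).$$
The sum of $g$ is at most twice the trace of the Gramian, hence at most $2n\gamma$.

Let $\mathcal L$ be the map $Z\mapsto\bar AZ\bar A^\top$ on symmetric matrices, a space of dimension at most $n(n+1)/2$. Both $g(2t)$ and $g(2t+1)$ are linear functions of $\mathcal L^t$. By the Cayley–Hamilton theorem, $g$ obeys a linear recurrence of order at most $n(n+1)$. Replacing $|h|$ by $g$ in (2) gives the estimator. ∎

For $a\ge3$, Theorem 1 would therefore be false with $\varepsilon<1/(2n+1)$. The exponent of $n$ in $\varepsilon$ might be improved, but the dependence on $n$ must remain polynomial.

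The second result shows that the linearity of the state update cannot be dropped. It combines the merge-and-reduce scheme [3] with a theorem of Reis and Rothvoss [13, Theorem 2]: for $0<\epsilon\le1$, every zonotope $Z\subset\mathbb R^n$ centered at the origin admits a zonotope $Z'$ with $O(n/\epsilon^2)$ generators such that $(1-\epsilon)Z\subset Z'\subset(1+\epsilon)Z$.

**Proposition 4.** On the systems of Theorem 1, for $1/n\le\epsilon\le1$, there is an estimator that stores $O(n^2\epsilon^{-2}\log^9n)$ real numbers and satisfies $p^\star\le\hat p\le p^\star+\epsilon\gamma$ for every admissible $p_w$.

*Proof.* Let $2^L$ be the least power of two not smaller than $n^2M$. Then
$$\sum_{\tau\ge2^L}|h(\tau)|\le(1-1/n)^{n^2}\gamma\le e^{-n}\gamma.$$
In Theorem 1 we have $m\le r\le\log n$. Chebyshev's estimates for primes give $N_{ij}=O(n^2)$, so $L=O(\log^3n)$.

To a dyadic time interval $I$, associate the zonotope $\sum_{s\in I}A^{t-1-s}B\,[-p_w(s),p_w(s)]$. Store an outer approximation of it for the last completed dyadic interval of length $2^L$, and for the at most $L$ dyadic intervals that partition the time since then. Multiply the stored generators by $A$ at each step.

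When two sibling intervals of length less than $2^L$ are complete, add their zonotopes. Replace the sum $Z$ by a zonotope with $O(nL^2/\epsilon^2)$ generators lying between $Z$ and $(1+\epsilon/(4L))Z$. Each input undergoes at most $L$ reductions, so the total enlargement is at most $e^{\epsilon/4}\le1+\epsilon/2$.

Return the sum of the stored radii along $e_1$, the initial-state term of (2), and $e^{-n}\gamma$. This value lies between $p^\star$ and $p^\star+\epsilon\gamma$. The storage is $O(n^2L^3/\epsilon^2)$ numbers. ∎

## 6 Conclusion

We have shown that the approximations of the tightest estimator in [1] cannot be improved to a linear-memory design of polynomial order that stays within a constant factor on all stable systems. In the worst case, such a design is asymptotically no better than the a priori bound, while a nonlinear update achieves any fixed accuracy on the same examples with polynomial memory.

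These results are asymptotic, and the constants have not been optimized. The examples are very lightly damped, since otherwise a short window of past radii would suffice. We have not proved an upper bound matching $n^{\Omega(\log\log n)}$, so the exact worst-case order needed for a constant factor on constant radii remains open.
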